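# The Price of Stationarity in Bounded RTDP: an n-th root law for performance guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded RTDP can certify a policy after expanding few states, given a fallback policy and a bound on its cost. The certified policy needs one bit of memory, which records whether it has switched to the fallback. We determine the worst-case price of giving up that bit when the fallback bound is a constant. If $n$ expansions certify a relative gap $\gamma<1$, then the same data yield a stationary policy with relative gap at most $\gamma^{1/(n+1)}$. We give an exact form of this bound and show that it is optimal. The lower bound uses zero-cost actions, and holds with constant probability against randomized planners that expand about $|S|/(n+2)$ states. Policies that depend on time reduce the worst-case expected regret by at most a constant factor. With costs at least 1 and a logarithmic horizon, we also construct an MDP on which Bounded RTDP, with a fixed tie-breaking rule, stops after $O(\log|S|)$ expansions. On the same MDP, a planner that always returns a stationary policy within a given constant factor of optimal needs $\Omega(|S|/\log\log|S|)$ expansions.

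## 1. Introduction

Heuristic search solves a stochastic shortest path problem by expanding a small set $E$ of states around the start state. When noise can carry the agent out of $E$, a performance guarantee must account for what happens next.

McMahan, Likhachev and Gordon (2005) offered two ways to do this in their paper on Bounded RTDP (BRTDP). The first is to compute a monotone upper bound on the optimal values. Its greedy policy is stationary and meets the bound, but their procedure for finding it, DS-MPI, reads the whole state space. The second, in their Section 5, is to assume a fallback policy $\pi^0$ and a bound on its cost, such as a constant $Z$. This makes a guarantee possible without reading every state. The resulting policy follows the plan until it first gives up, and follows $\pi^0$ from then on, even if it returns to $E$. The authors call this non-stationarity critical, but do not prove or quantify the claim.

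Can the guarantee be strengthened to hold for a stationary policy, that is, a plain table from states to actions? An optimal stationary policy always exists, and when BRTDP's bounds are close, one might expect the fallback to matter little. We show that almost all of the guarantee can be lost, and we find the exact amount.

Suppose $n$ expansions give a lower bound $L>0$ and an upper bound $V$ at the start state, under a constant fallback bound $Z>L$. Write $\gamma(t)=1-L/t$ for the relative gap of a guarantee $t$. In the worst case, the best guarantee for a stationary policy is the number $W^\star$ defined by

$$\gamma(W^\star)=\min\left\{\gamma(Z),\ \left(\frac{\gamma(V)}{\gamma(Z)}\right)^{1/n}\right\}. \tag{1}$$

The right side is at most $\gamma(V)^{1/(n+1)}$, with equality for a suitable $Z$. As $Z\to\infty$, the ratio $W^\star/L$ tends to $1/(1-\gamma(V)^{1/n})$, which is at least $n/\ln(1/\gamma(V))$. So if $10^4$ expansions close the gap to 1%, a stationary policy built from them can still be forced to cost over 2000 times the optimum.

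Section 3 gives an algorithm that attains (1) with no further expansions. Section 4 proves the matching lower bound and extends it, up to a factor of 9 in regret, to time-dependent policies. Section 5 shows that for arbitrary fallback bounds none of the planner's improvement need survive. Section 6 gives an exponential separation between BRTDP and error-free stationary planning on a problem with positive costs and a short horizon.

Guarantees for stationary greedy policies usually rest on monotonicity at every state (McMahan et al., 2005; Hansen, 2011). The classical replacement of a history-dependent policy by a Markov one (Derman & Strauch, 1966) needs the full model. Memory is known to help in robust MDPs with non-rectangular uncertainty (Wiesemann et al., 2013), and hysteresis is used to join local and global controllers (Prieur, 2001). Kiefer et al. (2019) showed that for Büchi objectives in infinite MDPs a clock is insufficient, while a clock and one bit suffice. Petrik et al. (2016) study stationary policies that revert to a baseline where a discounted model is uncertain, and prove that optimizing their robust improvement is NP-hard. None of these works bounds the price of stationarity in terms of the states a planner has expanded, and we know of no earlier bound of that kind.

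## 2. Basic Results

A stochastic shortest path problem has a finite state set $S$, a start state $\mathsf s$, a zero-cost absorbing goal $\mathsf g$, finitely many actions at each state, costs $c(x,a)\ge0$, and transition probabilities $P^a_{xy}$. We assume that some stationary policy is proper (it reaches $\mathsf g$ almost surely from every state), and that every improper one has infinite cost somewhere. Then the optimal values $v^\star$ uniquely solve the Bellman equations, and a proper deterministic stationary policy is optimal among all policies (Bertsekas & Tsitsiklis, 1996). All value functions vanish at $\mathsf g$. Write

$$Q_v(x,a)=c(x,a)+\sum_y P^a_{xy}v(y).$$

Iterating the inequality in its hypothesis gives the following standard fact.

**Lemma 1** *If $\sigma$ is a deterministic stationary policy, $U\ge0$ is finite, and $Q_U(x,\sigma(x))\le U(x)$ for all $x$, then $v_\sigma\le U$.*

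An *initialization* is a triple $(\ell,u,\pi^0)$. Here $\ell\ge0$ is a monotone lower bound: $\ell(x)\le Q_\ell(x,a)$ for all $x,a$, which implies $\ell\le v^\star$. The fallback $\pi^0$ is a proper deterministic stationary policy whose value $v^0$ satisfies $v^0\le u$. We call $u$ *excessive* if

$$\sum_yP^{\pi^0(x)}_{xy}u(y)\le u(x)\quad\text{for all }x.$$

The *constant bound*, which equals $Z$ at every state but $\mathsf g$, is always excessive.

A *planner* initially sees only $\mathsf s$. It may *expand* any state it has seen, which reveals that state's actions, costs, successors and transition probabilities. It can read $\ell$, $u$ and $\pi^0$ at every state it has seen. Computation and randomness are free. The policy it returns uses $\pi^0$ at unexpanded states.

Let $E\subseteq S\setminus\{\mathsf g\}$ be the expanded set. Let $\ell_E$ be the optimal value when the agent stops on reaching a state $y\notin E$ and pays $\ell(y)$. Then $\ell_E\ge\ell$, and $\ell_E$ is again a monotone lower bound. For $G\subseteq E$, let $u_G$ be the optimal value when the agent may stop at any $x$ and pay $u(x)$, and must stop outside $G$. Thus $u_G=u$ outside $G$, and

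$$u_G(x)=\min\{u(x),\ \min_aQ_{u_G}(x,a)\}\qquad(x\in G).$$

We have $\ell_E\le v^\star\le u_G\le u$. Put

$$L=\ell_E(\mathsf s),\qquad V=u_E(\mathsf s),\qquad Z=u(\mathsf s).$$

We say that $E$ *certifies* $(L,V)$. BRTDP treats stopping as an extra action, and backups confined to $E$ cannot move its bounds past the fixed points $\ell_E$ and $u_E$. Replacing "stop" by "follow $\pi^0$ forever" gives the one-bit policy, whose cost is at most $V$.

## 3. Stationary Policies from Fallback Bounds

For $G\subseteq E$, let $\sigma_G$ choose an action minimizing $Q_{u_G}(x,a)$ at each $x\in G$, and follow $\pi^0$ elsewhere. The danger is that the fallback carries the agent back into $G$, so that it pays for falling back many times. We first give a condition that limits this effect, and then show how to find a set $G$ that meets it.

Define the fraction of the gap that remains at $x$, and its maximum over $G$:

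$$r_G(x)=\frac{u_G(x)-\ell_E(x)}{u(x)-\ell_E(x)},\qquad \rho_G=\max_{x\in G}r_G(x).$$

We set $r_G(x)=1$ if the denominator vanishes, and $\rho_\emptyset=0$.

**Lemma 2** *If $u$ is excessive and $\rho_G<1$, then $v_{\sigma_G}\le u_G/(1-\rho_G)$.*

**Proof:** Write $\rho=\rho_G$, and let

$$F=\frac{u_G}{1-\rho},\qquad H=v^0+\frac{\rho}{1-\rho}\,u,\qquad U=\min\{F,H\}.$$

On $G$ we have $u_G\le(1-\rho)\ell_E+\rho u\le(1-\rho)v^0+\rho u$, so $U=F$ there. Outside $G$ we have $H\le u/(1-\rho)=F$, so $U=H$ there.

If $x\in G$, then $r_G(x)<1$ gives $u_G(x)<u(x)$, and hence $u_G(x)=Q_{u_G}(x,\sigma_G(x))$. Since costs are non-negative,

$$Q_U(x,\sigma_G(x))\le Q_F(x,\sigma_G(x))\le F(x)=U(x).$$

If $x\notin G$, then the equation for $v^0$ and the excessivity of $u$ give

$$Q_U(x,\pi^0(x))\le Q_H(x,\pi^0(x))\le H(x)=U(x).$$

By Lemma 1, $v_{\sigma_G}\le U\le F$. □

A state with $r_G$ close to 1 spoils this bound. The next lemma says that such a state is cheap to remove.

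**Lemma 3** *For $z\in G$, we have $r_G(z)\,\big(u_{G\setminus\{z\}}(\mathsf s)-L\big)\le u_G(\mathsf s)-L$.*

**Proof:** Run an optimal stationary stopping policy for $G$ from $\mathsf s$, and let $h$ be the probability that it reaches $z$. Put $\Delta=u_G-\ell_E\ge0$. Wherever this policy continues with an action $a$, we have $u_G(x)=Q_{u_G}(x,a)$ and $\ell_E(x)\le Q_{\ell_E}(x,a)$. So $\Delta$ is a non-negative supermartingale along the run, and $h\Delta(z)\le\Delta(\mathsf s)$.

Changing the policy to stop at $z$ shows that

$$u_{G\setminus\{z\}}(\mathsf s)\le u_G(\mathsf s)+h\,(u(z)-u_G(z)).$$

With $r=r_G(z)$, we have $r\,(u(z)-u_G(z))=(1-r)\Delta(z)$. Therefore

$$r\,(u_{G\setminus\{z\}}(\mathsf s)-L)\le r\Delta(\mathsf s)+(1-r)h\Delta(z)\le\Delta(\mathsf s).\qquad\square$$

Algorithm 1 repeatedly removes the worst state and keeps the best set it encounters, in the manner of greedy peeling for graphs (Matula & Beck, 1983). It solves $O(n)$ problems on the expanded states and expands nothing new.

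```
G ← E;  compute ℓ_E
for j = 0, …, n do
    compute u_G and r_G
    σ_j ← σ_G
    W_j ← u_G(s) / (1 − ρ_G)        (∞ if ρ_G = 1)
    if j < n then remove from G a state maximizing r_G
return the σ_j with the least W_j
```
*Algorithm 1: Peeling*

**Theorem 1** *Suppose $u$ is excessive, $|E|=n\ge1$, and $0<L<Z$. Then $v_{\sigma_j}(\mathsf s)\le W_j$ for every $j$, and*

$$\prod_{j=0}^n\gamma(W_j)\le\gamma(V). \tag{2}$$

*In particular, Algorithm 1 returns a deterministic stationary policy of cost at most $W^\star$.*

**Proof:** The first claim is Lemma 2. Let $V_j$ and $\rho_j$ be the values of $u_G(\mathsf s)$ and $\rho_G$ in round $j$, and put $X_j=V_j-L$. Then $V_0=V$ and $V_n=W_n=Z$. We have $\gamma(W_j)=(X_j+\rho_jL)/V_j$, and Lemma 3 gives $\rho_jX_{j+1}\le X_j$. So for $j<n$,

$$\gamma(W_j)\,\gamma(V_{j+1})=\frac{X_jX_{j+1}+L\rho_jX_{j+1}}{V_jV_{j+1}}\le\frac{X_j(X_{j+1}+L)}{V_jV_{j+1}}=\gamma(V_j).$$

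Chaining these inequalities gives (2). The last factor in (2) is $\gamma(Z)$, so one of the other $n$ factors is at most $(\gamma(V)/\gamma(Z))^{1/n}$. □

## 4. A Matching Lower Bound

Fix $0<L<V<Z$ and integers $N\ge n\ge1$, and let $W^\star$ be given by (1). We construct problems in which every place to cut off the plan is about equally bad. Put

$$b=\left(\frac{\gamma(V)}{\gamma(Z)}\right)^{1/n},\qquad Y_i=\frac{L}{1-\gamma(Z)b^i},\qquad p_i=\frac{Y_i-L}{Y_{i-1}-L}.$$

Then $Z=Y_0>Y_1>\dots>Y_n=V$ and $0<p_i<1$. Substitution gives $1-p_i=(1-b)Y_i/L$, so

$$\frac{Y_i}{1-p_i}=\frac{L}{1-b}\ge W^\star\qquad(1\le i\le n). \tag{3}$$

**The visible part.** There are states $z_1=\mathsf s,z_2,\dots,z_{n+1}$ and $y$. Each has a zero-cost *fallback* action that enters its own corridor, a path of $N$ states joined by zero-cost deterministic moves. The last state of a corridor is its *exit*. For $i\le n$, the state $z_i$ also has a zero-cost action *advance*. It leads to $z_{i+1}$ with probability $p_i$, to $y$ with probability $(1-p_i)L/Z$, and to $\mathsf g$ otherwise.

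**The hidden part.** The exits depend on a number $\eta\in(0,1)$ and a labeling $\omega$ of $z_1,\dots,z_{n+1}$ as *good* or *bad*. One more state, $w$, moves to $\mathsf g$ at cost $L$.

- The exit of $y$, or of a bad $z_i$, charges a *toll* of $Z-L$. It moves to the good state of highest index, or to $w$ if there is none.
- The exit of a good $z_i$ costs nothing. It stays put with probability $1/2$ and returns to $z_i$ with probability $(1-\eta)/2$. With probability $\eta/2$ it *drops* to the next good state of lower index, or to $w$ if there is none.

Call this problem $\mathcal M_{\omega,\eta}$. It has $(n+2)(N+1)+2$ states, and all its stationary policies are proper.

Let $\pi^0$ always fall back. Its value is $L$ on $w$, the good states and their corridors, and $Z$ on the other non-goal states. So the constant bound $Z$ is valid. Let $\ell=Z$ on $y$ and its corridor, and $\ell=L$ on the other non-goal states. Checking each action shows that $\ell$ is monotone.

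For $E=\{z_1,\dots,z_n\}$ we get $\ell_E(\mathsf s)=L$ and $u_E(\mathsf s)=L+(Z-L)p_1\cdots p_n=V$. If some state is good, then $v^\star(\mathsf s)=L$: advance until reaching a good state or $y$, and follow $\pi^0$ from there.

A planner needs $N+1$ expansions to expand an exit. With at most $N$, the distribution of its output is the same for all $(\omega,\eta)$.

### 4.1. Stationary Policies

We analyze a slightly larger class of policies, which we will need in Section 4.2. A randomized Markov policy is a sequence $a=(a_t(i))$, where $a_t(i)$ is the probability of advancing at $z_i$ at time $t$, and $a_t(n+1)=0$. Call $z_i$ *closed* if $a_t(i)=0$ for all $t$. Call it *open* if $\frac1T\sum_{t<T}a_t(i)$ has a positive limit. The policy is *regular* if every $z_i$ is open or closed. Every stationary policy is regular.

Let $C_{\omega,\eta}(a)$ be the expected cost of $a$, starting from $z_1$ at time 0.

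**Lemma 4** *Let $a$ be regular. For at least one eighth of the labelings $\omega$, some state is good and $\liminf_{\eta\to0}C_{\omega,\eta}(a)\ge W^\star$.*

**Proof:** If $z_1$ is closed, take the labelings in which $z_1$ is bad and $z_2$ is good. The agent pays a toll and arrives at a state whose optimal value is $L$. Its expected cost is at least $Z\ge W^\star$.

Otherwise let $z_f$ be the first closed state and $z_m$ the last open state. Then $m\ge f-1\ge1$ and $m\ne f$. Take the labelings in which $z_m$ is good and both $z_{m+1}$ and $z_f$ are bad. They make up at least one eighth of all labelings.

A *stay* at a good state is a maximal period spent in that state and its corridor. Consider an *idealized* process in which, at every open good state, a drop is replaced by a return to that state. We count its tolls and then compare it with the real process.

*Step 1: idealized stays at open states are short.* Suppose the agent is in a stay at an open good $z_i$ at time $t-N-1$. By waiting the right number of steps at the exit, it has probability at least $2^{-(N+1)}$ of being at $z_i$ at time $t$, unless it has already advanced. So, given the history up to time $t-N-1$, the stay is over by time $t+1$ with probability at least $2^{-(N+1)}a_t(i)$.

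Apply this along the residue class of $t$ modulo $N+2$ with the largest sum of $a_t(i)$. A stay begun at time $T$ lasts beyond $T'$ with probability at most

$$\exp\Big(-\frac{2^{-(N+1)}}{N+2}\sum_{T+N+1\le t\le T'-1}a_t(i)\Big).$$

The partial sums of $a_t(i)$ up to $T$ equal $\bar aT+o(T)$ for some $\bar a>0$. So every such stay ends almost surely. Moreover, for fixed $K,\delta>0$, the probability that it lasts more than $\delta/\eta$ steps tends to 0 as $\eta\to0$, uniformly over starting times $T\le K/\eta$.

*Step 2: tolls in the idealized process.* Before its first toll, an agent at $z_i$ with $i<f$ either advances eventually or enters a bad corridor, where a toll is certain. A toll is also certain from $z_f$ and from $y$. Define $q_f=1$ and $q_i=p_iq_{i+1}+(1-p_i)L/Z$. By backward induction, the first toll is paid with probability at least $q_1=Y_{f-1}/Z$.

After a toll, the agent moves to the highest good state. All good states above $z_m$ are closed, so it drops through them to $z_m$, where it eventually advances. It pays another toll exactly when it lands on $z_{m+1}$ or $y$. This has probability $\lambda=p_m+(1-p_m)L/Z$. So at least $j$ tolls are paid with probability at least $q_1\lambda^{j-1}$.

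*Step 3: comparison.* Fix $j$. Until the $j$-th toll or the goal, the idealized trajectory consists of a number of pieces bounded independently of $\eta$. Each piece is one of the following:

- a stay at an open good state;
- a stay at a closed good state, of mean length $(N+2)/\eta$;
- a single step, or a passage through a corridor that ends in a toll.

By induction along the pieces and Step 1, each piece starts at a time that is $O(1/\eta)$ in probability, and each open stay has length $o(1/\eta)$ in probability.

Couple the two processes so that they agree until the first drop from an open state. The probability of such a drop during the first $\delta/\eta$ steps spent in open stays is at most $\delta$, and $\delta>0$ is arbitrary. So the processes agree until the $j$-th toll or the goal with probability tending to 1.

Summing over $j$ by Fatou's lemma, and using (3),

$$\liminf_{\eta\to0}C_{\omega,\eta}(a)\ge\frac{(Z-L)q_1}{1-\lambda}=\frac{Y_{f-1}}{1-p_m}\ge\frac{Y_m}{1-p_m}\ge W^\star.\qquad\square$$

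**Theorem 2** *In every $\mathcal M_{\omega,\eta}$, the same $n$ states certify $(L,V)$ under the constant bound $Z$. Let $\varepsilon>0$, and consider any randomized planner that makes at most $N$ expansions and returns a possibly randomized stationary policy. On some $\mathcal M_{\omega,\eta}$ with $v^\star(\mathsf s)=L$, the returned policy costs at least $W^\star-\varepsilon$ with probability at least $1/9$.*

**Proof:** Draw $\omega$ uniformly. The output $a$ is independent of $\omega$, and its law does not depend on $\eta$. By Lemma 4 and Fatou's lemma,

$$\liminf_{\eta\to0}\ \Pr\big[\text{some state is good and }C_{\omega,\eta}(a)\ge W^\star-\varepsilon\big]\ge\tfrac18.$$

Fix an $\eta$ for which this probability exceeds $1/9$, and then fix $\omega$ by averaging. □

So Theorem 1 cannot be improved for any $n$ and any $0<L<V<Z$. This remains true if the planner is allowed any fixed number of extra expansions.

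### 4.2. Time-Dependent Policies

A policy with a clock could give up permanently after a deadline, and so imitate the missing bit. To prevent this we randomize the time at which the plan begins. Let $\mathcal M^\kappa_{\omega,\eta}$ have a new start state with $\ell=L$, $u=Z$ and a single zero-cost action. This action moves to $z_1$ with probability $\kappa$ and otherwise stays put. Now $n+1$ states certify $(L,V)$. We keep $W^\star$ as defined for $n$.

**Theorem 3** *There is a $\kappa>0$ with the following property. Every randomized planner that makes at most $N$ expansions and returns a randomized Markov policy has, on some $\mathcal M^\kappa_{\omega,\eta}$, expected cost at least $v^\star(\mathsf s)+(W^\star-L)/9$.*

**Proof:** Markov policies form the compact metrizable space $([0,1]^n)^{\mathbb N}$, on which the time shift is continuous. The cost $C_{\omega,\eta}$ is a supremum of continuous finite-horizon costs. So the regret $R_{\omega,\eta}=C_{\omega,\eta}-v^\star(z_1)$ is non-negative and lower semicontinuous.

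Suppose that for every $\kappa$, some planner has expected regret below $(W^\star-L)/9$ for all $(\omega,\eta)$. Let $T$ be the geometric time at which $z_1$ is first reached. Let $\mu_\kappa$ be the law of the shifted output $(a_{T+t})_{t\ge0}$. It does not depend on $(\omega,\eta)$, and the planner's expected regret is $\int R_{\omega,\eta}\,d\mu_\kappa$.

We now use the Krylov–Bogolyubov argument. The laws of $T$ and $T+1$ differ by $\kappa$ in total variation. So along a subsequence $\kappa\to0$, the measures $\mu_\kappa$ converge weakly to a shift-invariant measure $\mu$. By lower semicontinuity,

$$\int R_{\omega,\eta}\,d\mu\le(W^\star-L)/9\quad\text{for all }\omega,\eta. \tag{4}$$

By Birkhoff's ergodic theorem, the time averages of $a_t(i)$ converge $\mu$-almost surely to a limit $\bar a(i)$. On the invariant set $\{\bar a(i)=0\}$, each $a_t(i)$ has the same integral as $\bar a(i)$, namely zero. Hence $\mu$-almost every policy is regular.

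Average (4) over $\omega$ and let $\eta\to0$. By Lemma 4 and Fatou's lemma, the lower limit of the left side is at least $(W^\star-L)/8$. This is a contradiction. □

## 5. Initialization Assumptions

If $Q_u(x,\pi^0(x))\le u(x)$ everywhere, then $u_E$ is a monotone upper bound, and Lemma 1 shows that $\sigma_E$ costs at most $V$. Excessivity is the same inequality with the cost term removed, and its price is (1). McMahan et al. (2005) also allow bounds that satisfy only $v^0\le u$. For these, a stationary policy may be unable to improve on the fallback's guarantee at all, however close $V$ is to $L$.

**Theorem 4** *Let $0<L<V<Z$ and $N\ge1$. There is a family of problems, with a non-constant bound $u\ge v^0$, in which $u(\mathsf s)=Z$, $v^\star(\mathsf s)=L$, and one expansion certifies $(L,V)$. Any planner that makes at most $N$ expansions and returns a stationary policy will, on some member, return a policy of cost at least $Z$ with probability at least $1/3$.*

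**Proof:** The start state has two zero-cost actions, advance and fallback, each entering its own corridor of $N$ states. On non-goal states let $\ell=L$. Let $u=V$ on the advance corridor and $u=Z$ on the other non-goal states.

In the first member, both exits move to $\mathsf g$. The advance exit costs $L$ and the fallback exit costs $Z$.

In the other members, the advance exit costs $V-L$ and returns to $\mathsf s$. The fallback exit costs nothing. It returns to $\mathsf s$ with probability $1-\eta$, and otherwise moves to a state that pays $L$ and ends. Here $v^0(\mathsf s)=L$, and $v^0=V$ on the advance corridor. So the initialization is valid in every member, and the only improper policy has infinite cost.

Let $a$ be the returned probability of advancing. Its law is the same in all members. If $a=0$, the policy costs $Z$ in the first member. If $a>0$, it costs

$$L+\frac{a(V-L)}{(1-a)\eta}$$

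in the others, which tends to infinity as $\eta\to0$. One of the two cases has probability at least $1/2$, and the claim follows. □

## 6. Short Horizons

The constructions above hide the fallback's behavior behind long zero-cost corridors. For planners that never err, neither zero costs nor long trajectories are needed.

Fix integers $k\ge16$ and $d\ge1$, and a tolerance $\alpha\in(0,1]$. Put

$$\theta=1/k,\qquad R=k^2(d+2),\qquad Z=kR,\qquad n=\lceil k\ln(Z/\alpha)\rceil.$$

Define $\mathcal M_0$ as follows.

- The start state has one action, of cost 1. It leads to $y$ with probability $\theta$ and to $z_1$ otherwise.
- For $i\le n$, advancing at $z_i$ costs $\theta R$. It leads to $\mathsf g$ with probability $\theta$ and to $z_{i+1}$ otherwise.
- Each of $y,z_1,\dots,z_{n+1}$ has a fallback action, of cost 1, to the root of its own complete binary tree of depth $d$. Each internal node moves to a uniformly random child at cost 1.
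- Each leaf moves to $\mathsf g$. This costs $Z-d-1$ in the tree of $y$, and $R-d-1$ in the other trees.

There are $(n+2)2^{d+1}+2$ states, and all costs outside the goal are integers in $[1,Z]$. Let $\pi^0$ always fall back, let $u$ be the constant bound $Z$, and let $\ell$ be the optimal value function of $\mathcal M_0$. Thus

$$\ell(z_i)=R,\qquad\ell(y)=Z,\qquad\ell(\mathsf s)=1+\theta Z+(1-\theta)R\le2R.$$

We recall how a BRTDP trial works. At each state it backs up both bounds and picks an action that is greedy for the lower bound. It weights each successor by its probability times its gap. The trial ends if the total weight $B$ is below $1/\tau$ times the gap at $\mathsf s$, where $\tau>1$. Otherwise it samples a successor by weight. Finally, it backs up the visited states in reverse order.

**Theorem 5** *(i) On $\mathcal M_0$, BRTDP with ties broken in favor of advancing reaches gap $\alpha$ after one trial, which expands $n+d+3$ states.*

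*(ii) Suppose a planner always returns a possibly randomized stationary policy of cost at most $(k/16)\,v^\star(\mathsf s)$, on every problem with costs in $[1,Z]$ and an initialization with constant bound $Z$. Then every run of this planner on $\mathcal M_0$ expands more than $2^d/k^2$ states.*

*For fixed $k$ and $\alpha$, we have $Z=O(\log|S|)$, and the two counts are $O(\log|S|)$ and $\Omega(|S|/\log\log|S|)$.*

**Proof:** (i) The lower bound is exact and never changes. The states $y$ and $\mathsf g$ have gap zero and are never sampled. During the forward pass, the gap at $\mathsf s$ is $(1-\theta)(Z-R)-1>0$. At every state before a leaf, $B\ge(1-\theta)(Z-R)$.

So the trial visits $\mathsf s,z_1,\dots,z_{n+1}$, descends the last tree, and ends at a leaf, where $B=0$. In the reverse pass, each step from $z_{n+1}$ back to $\mathsf s$ multiplies the gap by at most $1-\theta$. The final gap is at most $(1-\theta)^{n+1}Z\le\alpha$.

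(ii) Suppose some run expands at most $\theta^22^d$ states. Then at least a fraction $1-\theta^2$ of the leaves of each tree is unexpanded. We change only unexpanded leaves and keep the initialization, so the same run occurs on the changed problem.

Let $a_i$ be the returned probability of advancing at $z_i$, with $a_{n+1}=0$. Let $f$ be the least index with $a_f\le\theta$. Put $J=Z-R-d-1$, and note that $J\ge0.9Z$. Write $v$ for the value of the returned policy in the changed problem.

*Case $f=1$.* Raise the cost of the unexpanded leaves under $z_1$ to $J$. Then $\ell$ is still monotone, and $v^\star(\mathsf s)=\ell(\mathsf s)$ because the agent can advance. Also $v^0(z_1)\le Z-R$, so $v^0\le Z$ everywhere. The returned policy has

$$v(\mathsf s)\ge(1-\theta)^2(1-\theta^2)J>Z/8.$$

*Case $f\ge2$.* Let $m=f-1$ and $a=a_m>\theta$. Make two changes.

- Unexpanded leaves under $z_m$ cost 1. They move to $\mathsf g$ with probability $\theta^2$ and to $z_m$ otherwise.
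- Unexpanded leaves under $y$ and under $z_f$ cost $J$ and move to $z_m$.

All stationary policies remain proper. We have $1+(1-\theta^2)R=R-d-1$ and $J+R=Z-d-1$. It follows that $\ell$ is still monotone, and that $v^0(z_m)=R$, $v^0(y)=Z$ and $v^0(z_f)\le Z$. So the initialization is valid, and $v^\star(\mathsf s)=v^0(\mathsf s)=\ell(\mathsf s)$.

Put $X=J+v(z_m)$. Dropping non-negative terms from the equations for $v$ gives

$$v(y)\ge(1-\theta^2)X,\qquad v(z_f)\ge(1-\theta)(1-\theta^2)X,$$

$$v(z_m)\ge a(1-\theta)\,v(z_f)+(1-a)(1-\theta^2)^2\,v(z_m).$$

Since $1-(1-a)(1-\theta^2)^2\le a+2\theta^2\le a(1+2\theta)$, we get

$$v(z_m)\ge\frac{(1-\theta)^2(1-\theta^2)}{1+2\theta}\,X\ge(1-5\theta)X.$$

Hence $X\ge J/(5\theta)$, and $v(\mathsf s)\ge\theta\,v(y)\ge(1-\theta^2)J/5>Z/8$.

In both cases $v(\mathsf s)>Z/8=(k/16)\cdot2R\ge(k/16)\,v^\star(\mathsf s)$, which contradicts the planner's guarantee. The asymptotic counts follow from $d=\Theta(\log|S|)$ and $n=O(\log d)$. □

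Theorem 2 lets the planner err but uses long horizons. Theorem 5 uses short horizons but forbids error. Some such restriction is necessary, because a planner that may err can estimate $v^0$ by simulation when the horizon is short. The argument is the usual one for rollout (Bertsekas & Tsitsiklis, 1996).

**Theorem 6** *Suppose costs outside the goal are at least 1 and $u$ is the constant bound $Z$. Let $E$ certify $(L,V)$ and have $M\ge1$ unexpanded successors. For $\delta,\beta\in(0,1/2)$, an expected $O(MZ^3\delta^{-2}\log(M/\beta))$ further expansions yield a stationary policy that, with probability at least $1-\beta$, costs at most $V/(1-2\delta)$.*

**Proof:** A run of $\pi^0$ has expected cost and expected length at most $Z$. Its squared cost is at most twice the sum, over its steps, of the current cost times the cost from that step on. So its second moment is at most $2Z^2$. A median of means over $O(Z^2\delta^{-2}\log(M/\beta))$ runs from each successor estimates all $M$ values of $v^0$ within $\delta$, with probability at least $1-\beta$.

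Let $U$ be the optimal value when the agent stops on leaving $E$ and pays $v^0$. Then $U\le v^0$, with equality outside $E$, and $U(\mathsf s)\le V$. Let $\sigma$ be optimal on $E$ for the same problem with the estimates in place of $v^0$, and let $\sigma=\pi^0$ elsewhere.

The values of the two problems differ by at most $\delta$. So $Q_U(x,\sigma(x))\le U(x)+2\delta$ on $E$, and $Q_U(x,\sigma(x))\le U(x)$ outside $E$. Since costs are at least 1, Lemma 1 applies to $U/(1-2\delta)$. □

## 7. Conclusions

Under a constant fallback bound, BRTDP's guarantee cannot in general be transferred to a stationary policy. In the worst case, exactly the part given by (1) survives, and peeling attains it. Randomizing the policy does not improve this bound, and a clock improves the expected regret by at most a constant factor. The one bit that records the switch to the fallback can save exponentially many expansions.

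We have not determined the best constant in Theorem 3. Peeling is optimal in the worst case, but we do not know how hard it is to find the best stationary guarantee for a given expanded set.
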